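# Traps in the smoothed kissing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kissing problem in $\mathbb R^n$ can be posed as the minimization of the number of overlapping pairs among $N$ points of the unit sphere. We ask how large $N$ must be for a smoothed version of this count to have a trap, that is, a compact region whose minimizers are interior and not global. For $n\ge10$, we show that $64(n-4)$ points trap every smoothing family once its parameter is large enough. For the smoothing $kt_+^2/(1+kt_+^2)$, there is never a trap with at most $2n$ points. If $k$ is held fixed, the number of points needed grows faster than linearly in $n$. The same argument shows that jammed kissing configurations with minimal angle $60^\circ$ have superlinear size.

**Keywords:** Discontinuous cost, smoothing, local minimizers, kissing number, rigidity.

**AMS:** 90C26, 52C17, 52C25

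## 1 Introduction

A discontinuous cost can be minimized by replacing its jumps with steep continuous functions [2, 7, 10, 14]. Martínez [10] proved that cluster points of global minimizers of such approximations solve the original problem. One of his examples is the kissing problem: he counts the pairs of unit vectors at distance less than 1 and smooths the count with $H_k(t)=kt_+^2/(1+kt_+^2)$, taking $k=10$. He also points out that smoothed problems often have many local minimizers.

Since the kissing number $\mathcal K_n$ is exponential in $n$, a few points have a great deal of room. We ask how few points can nevertheless get trapped, and whether the answer depends on $k$. Let $\nu(n,k)$ be the least number of points for which the smoothed problem has a trap, as defined in Section 2. We prove that

- $\nu(n,k)>2n$ for all $n\ge2$ and $k>0$;
- $\nu(n,k)\le64(n-4)$ if $n\ge10$ and $k$ is large enough, depending on $n$;
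- $\nu(n,k)/n\to\infty$ as $n\to\infty$, for each fixed $k>0$.

So the threshold has order exactly $n$ in the limit $k\to\infty$, and a strictly larger order when $k$ is fixed. The upper bound holds for every smoothing family. The lower bounds also hold for the quadratic loss.

The closest earlier work concerns jammed codes. Cohn, Jiao, Kumar and Torquato [4] proved that the root system $D_n$, $n\geq4$, is jammed. Repeating one of its points gives a trap for large $k$ with $2n(n-1)+1$ points, provided that this number is at most $\mathcal K_n$. We know of no published family of smaller order. Ma et al. [9] constructed exponentially large jammed kissing configurations, and showed that spanning jammed configurations need not be infinitesimally jammed. Our superlinear bound covers those configurations too. Local minimizers of other energies on spheres were studied numerically in [1] and, for $n+1$ points in $\mathbb R^n$, in [6].

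Our notion of trap is a variant of the spurious valleys of [13]. We use equilibrium stresses and their quadratic forms as in [5, 12], a dimension count in the spirit of [3], the counting argument of [8], and Rankin's bounds for vectors with small inner products [11].

In Section 2 we state the problem and prove the bound $2n$. Section 3 deals with fixed smoothings. The trap of linear size is built in Section 4, and Section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $t_+=\max\{t,0\}$.

## 2 The problem and its traps

Let $n\ge2$. A configuration is a list $X=(x_1,\dots,x_N)$ of unit vectors of $\mathbb R^n$. We put $r_{ij}=\|x_i-x_j\|$ and $G_{ij}=\langle x_i,x_j\rangle=1-r_{ij}^2/2$. For $h:\mathbb R\to\mathbb R$, define

$$E_h(X)=\sum_{i<j}h(1-r_{ij}).\tag{1}$$

Let $H(t)=1$ for $t>0$ and $H(t)=0$ otherwise. Then $E_H$ counts the overlapping pairs, and its minimum is zero exactly when $N\le\mathcal K_n$. A *smoothing family* is a sequence of continuous nondecreasing functions that converges pointwise to $H$. The one used in [10] is

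$$H_k(t)=\frac{kt_+^2}{1+kt_+^2}.\tag{2}$$

A *trap* of a continuous function $E$ is a nonempty compact set $U$ of configurations such that the minimum of $E$ over $U$ is attained only at interior points of $U$ and exceeds the global minimum.

Every non-global local minimizer of (1) that is strict modulo $O(n)$ lies in a trap. If $E$ is semialgebraic, as it is for (2), each sublevel set has finitely many components, which are compact and path connected. A small compact neighborhood of a component without global minimizers is a trap. Hence, when there are no traps, every $X$ is joined to a global minimizer by a path on which $E\le E(X)$.

We call $h$ *repulsive* if it is nondecreasing and $C^1$, vanishes on $(-\infty,0]$, and has $h'>0$ on $(0,1]$. We call it *$L$-regular* if, in addition, $h'$ is $L$-Lipschitz and $h'(t)\ge t/L$ on $[0,1]$. The function $H_k$ is $L$-regular with $L=\max\{2k,(1+k)^2/(2k)\}$. The quadratic loss $t_+^2$ is 2-regular.

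**Lemma 2.1.** *Let $h$ be nondecreasing and $C^2$, with $h'(1)>0$ and $h''\le L$ on $[-1,1]$. Let $X$ be a local minimizer of $E_h$. Then its points are distinct. Define $w_{ij}=h'(1-r_{ij})/r_{ij}$, $w_{ii}=0$ and $\lambda_i=\sum_jw_{ij}G_{ij}$, and call $ij$ an edge if $w_{ij}>0$. Then*

$$\sum_jw_{ij}x_j=\lambda_ix_i\quad\text{for all }i,\tag{3}$$

*and, whenever $v_i\perp x_i$ for all $i$,*

$$\sum_i\lambda_i\|v_i\|^2-\sum_{i,j}w_{ij}\langle v_i,v_j\rangle\le\sum_{\text{edges }ij}\frac{L+w_{ij}}{r_{ij}^2}\big(\langle v_i,x_j\rangle+\langle x_i,v_j\rangle\big)^2.\tag{4}$$

*If $\lambda_i>0$, then $x_i$ and its neighbors span $\mathbb R^n$.*

**Proof.** Suppose that $x_i$ coincides with another point, and move it with unit velocity $v$ or $-v$. The terms of the coincident pairs decrease at rate $h'(1)$, while the derivative of the other terms is odd in $v$. So one of the two motions decreases $E_h$, which is impossible.

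As a function of $G_{ij}$, the term $h(1-r_{ij})$ has first derivative $w_{ij}$ and second derivative $(h''(1-r_{ij})+w_{ij})/r_{ij}^2$. The latter vanishes when $w_{ij}=0$, because $h'\geq 0$. Along great circles with velocities $v_i$,

$$\dot G_{ij}=\langle v_i,x_j\rangle+\langle x_i,v_j\rangle,\qquad \ddot G_{ij}=2\langle v_i,v_j\rangle-G_{ij}(\|v_i\|^2+\|v_j\|^2).$$

The first- and second-order necessary conditions now give (3) and (4).

Finally, if a vector $v_i\ne0$ is orthogonal to $x_i$ and its neighbors, then (4) with the other velocities zero gives $\lambda_i\le0$. □

Since (2) is not $C^2$, we mollify. Fix a smooth probability density $\theta$ that is positive on $(0,1)$ and zero elsewhere. For $0<\rho<1$, let

$$h^\rho(t)=\int h(t-\rho y)\theta(y)\,dy.\tag{5}$$

If $h$ is repulsive, then $h^\rho$ is smooth and repulsive, and $E_{h^\rho}\to E_h$ uniformly as $\rho\to0$. The minimum over a trap of $E_h$ is positive. Therefore, *if $E_h$ has a trap, then for all small $\rho$ the function $E_{h^\rho}$ has a local minimizer with at least one edge.*

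**Theorem 2.2.** *If $h$ is repulsive and $N\le2n$, then $E_h$ has no trap.*

**Proof.** Otherwise, take a local minimizer of $E_{h^\rho}$ with an edge, and discard the points without edges. Let $N'\le 2n$ points remain. On every edge $G_{ij}>1/2$, so $2\lambda_i>\sum_jw_{ij}>0$. By Lemma 2.1 the remaining points span $\mathbb R^n$.

Let $B$ be the symmetric matrix with entries $w_{ij}/(2\sqrt{\lambda_i\lambda_j})$. It is similar to a nonnegative matrix with row sums less than 1, so its eigenvalues lie in $(-1,1)$. By (3), the eigenvalue $1/2$ has multiplicity at least $n$.

The polynomial $\phi(b)=4b^3-3b=1+(b-1)(2b+1)^2$ satisfies $\phi(1/2)=-1$ and $\phi\le1$ on $(-1,1)$, with equality only at $-1/2$. Since $B$ is nonnegative with zero diagonal,

$$0\le\operatorname{tr}\phi(B)\le-n+(N'-n)\le0.$$

So all eigenvalues of $B$ are $\pm1/2$. Then $2B$ is orthogonal and nonnegative, hence a permutation matrix. Each point has exactly one neighbor, and (3) forces the two to coincide. This contradicts Lemma 2.1. □

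## 3 Fixed smoothings

The plan is as follows. At a local minimizer with $O(n)$ points, the points fall into a bounded number of clusters, joined by only $O(n)$ edges. One cluster can then be rotated in many ways without changing any edge length to first order. We show that one of these rotations violates (4). The forces $\lambda_i$ may have very different sizes, and the following lemma is designed to cope with this.

**Lemma 3.1.** *There is an absolute constant $\eta>0$ such that for every positive integer $K$ there is $P$ with the following property. Let $m\ge P$ and let $S$ be a finite set with $|S|\ge P$. For $i,j\in S$, let $u_i\in\mathbb R^m$, $\lambda_i>0$ and $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$. Put $D_i=\sum_{j\in S}w_{ij}$ and assume that*

*(a) $\frac12-\eta\le\|u_i\|^2\le1$, and $\|u_i-u_j\|^2\ge\frac12$ whenever $w_{ij}>0$;*

*(b) $\|\sum_{i\in T}u_iu_i^T\|\le1+\eta$ whenever $|T|\le P$;*

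*(c) $D_i\le(1+\eta)\lambda_i$ and $w_{ij}\le\frac67\lambda_i$.*

*Then the eigenvalues $\mu_1\ge\dots\ge\mu_m$ of $M=\sum_i\lambda_iu_iu_i^T-\sum_{i,j}w_{ij}u_iu_j^T$ satisfy $\mu_K+\mu_{\lfloor m/2\rfloor}>0$.*

**Proof.** Let $\Gamma=4096$ and fix an integer $J$ with $1.01^J\ge\Gamma$. Choose $\eta\le1/2000$ such that $2\Gamma(40\eta)^{1/J}\le10^{-11}$. Define the integers $p_j=100^{J+1}1.01^jK$ for $0\le j\le J$, and let $P=10^6p_J$. Below, $p$ is one of the $p_j$.

Number $S$ so that $\lambda_1\ge\lambda_2\ge\cdots$. Put $\tau(p)=\sum_{i>p}\lambda_i$ and $R=\sum_i\lambda_iu_iu_i^T$. By (c), all the terms on the right of

$$M+\eta R=\sum_{i<j}w_{ij}(u_i-u_j)(u_i-u_j)^T+\sum_i\big((1+\eta)\lambda_i-D_i\big)u_iu_i^T\tag{6}$$

are positive semidefinite. Assume, by contradiction, that $\mu_K+\mu_{\lfloor m/2\rfloor}\le0$.

On $\{u_1,\dots,u_p\}^\perp$ the form $R$ has trace at most $\tau(p)$, so at most $m/4$ of its eigenvalues exceed $4\tau(p)/m$. By (6), $M\ge-4\eta\tau(p)/m$ on a subspace of dimension at least $3m/4-p\ge m/2$. Hence

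$$\mu_K\le4\eta\tau(p)/m.\tag{7}$$

*The numbers $\lambda_i$ decay quickly.* Let $V$ be spanned by $u_1,\dots,u_p$ and $K$ leading eigenvectors of $M$, so that $\dim V\le2p$. Let $\pi$ be the orthogonal projection onto $V^\perp$. By (7), the trace of $M+\eta R$ on $V^\perp$ is at most $5\eta\tau(p)$.

Call $u_i$ *close* to a subspace if its projection on that subspace has norm greater than $1/4$. By (b), at most $32d$ of the vectors are close to a subspace of dimension $d\le66p$. Let $V'$ be spanned by $V$ and the vectors close to $V$. Then $\dim V'\le66p$, so at most $\Gamma p$ vectors are close to $V'$.

Suppose that $u_i$ is not close to $V'$. By (a), $\|\pi u_i\|\ge\operatorname{dist}(u_i,V')\ge1/2$. If $w_{ij}>0$, we also have $\|\pi(u_i-u_j)\|\ge1/2$. Indeed, if $u_j\in V'$, this norm is at least $\operatorname{dist}(u_i,V')$. Otherwise neither vector is close to $V$, and its square is at least $1/2-1/4$.

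Therefore, by (6), each such $i$ contributes at least $D_i/8+((1+\eta)\lambda_i-D_i)/4\ge\lambda_i/8$ to the trace on $V^\perp$. It follows that

$$\tau(\Gamma p)\le40\eta\,\tau(p).\tag{8}$$

In particular, $\tau(p)\le2(\tau(p)-\tau(\Gamma p))\le2\Gamma p\lambda_p$. Also $\tau(p_J)\le40\eta\,\tau(p_0)$, so $\tau(p_{j+1})\le(40\eta)^{1/J}\tau(p_j)$ for some $j<J$. Fix $p=p_j$ and $p'=p_{j+1}=1.01p$. By the choice of $\eta$,

$$\tau(p')\le10^{-11}p\lambda_p.\tag{9}$$

*The first $p'$ points give many positive directions.* Let $B=(w_{ij}/\sqrt{\lambda_i\lambda_j})_{i,j\le p'}$. By (c), $\operatorname{tr}B^2\le\frac67(1+\eta)p'\le\frac78p'$. Since $\operatorname{tr}B=0$, we get $\operatorname{tr}(I+B)^2\le\frac{15}8p'$. So at most $0.479p$ eigenvalues of $B$ exceed $0.99$.

For $a\in\mathbb R^m$, write $f_i=\langle a,u_i\rangle$. On a subspace of codimension at most $0.479p$, the terms of $a^TMa$ with indices at most $p'$ add up to at least $\frac1{100}\sum_{i\le p'}\lambda_if_i^2$. For the mixed terms we use $2|f_if_j|\le f_i^2/400+400f_j^2$, where $i\le p'<j$. As $D_i\le2\lambda_i$, we obtain on this subspace

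$$a^TMa\ge\frac1{200}\sum_{i\le p'}\lambda_if_i^2-1000\sum_{j>p'}\lambda_jf_j^2.\tag{10}$$

The matrix $\sum_{i\le p}u_iu_i^T$ has rank at most $p$, trace at least $(\frac12-\eta)p$ and norm at most $1+\eta$. Hence at least $0.494p$ of its eigenvalues are at least $1/200$. By (9), at most $0.005p$ eigenvalues of $\sum_{j>p'}\lambda_ju_ju_j^T$ exceed $2\cdot10^{-9}\lambda_p$.

Intersecting the three subspaces leaves dimension at least $(0.494-0.479-0.005)p=p/100\ge K$. On the intersection, (10) gives $a^TMa\ge10^{-5}\lambda_p\|a\|^2$. Thus $\mu_K\ge10^{-5}\lambda_p$. But (7), applied to $p'$, and (9) give $\mu_K\le p\lambda_p/m\le10^{-6}\lambda_p$. This is a contradiction. □

**Proposition 3.2.** *For all $L,C\ge1$ there is $n_0$ with the following property. Let $n\ge n_0$ and $N\le Cn$, and let $h$ be a nondecreasing $C^2$ function such that*

$$h'(t)=0\ \text{ for }t\le-n^{-2},\qquad h'(t)\ge(t-n^{-2})/L\ \text{ for }t\le1,\qquad h''\le L.\tag{11}$$

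*Then no local minimizer of $E_h$ has an edge.*

**Proof.** Suppose that there are counterexamples with $n\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence and are uniform in the indices of the points. Discard the points without edges, and let $I$ index the others.

On edges, $G_{ij}\ge\frac12-2n^{-2}\ge\frac13$. So $0<\sum_jw_{ij}\le3\lambda_i$, and by Lemma 2.1 every point has at least $n-1$ neighbors.

Apply (4) with only $v_i$ nonzero, and add over an orthonormal basis of $x_i^\perp$. Since $(1-G_{ij}^2)/r_{ij}^2\le1$, we get $(n-1)\lambda_i\le LN+3\lambda_i$. Thus $\lambda_i=O(1)$. By (11),

$$0\le G_{ij}-\tfrac12\le1-r_{ij}\le Lw_{ij}r_{ij}+n^{-2}\quad\text{if }i\ne j,\ r_{ij}\le1.\tag{12}$$

Hence the distances $r_{ij}$ are bounded away from zero, and $\sum_j(G_{ij}-\frac12)_+\le A$ for some constant $A$.

Let $p_T$ be the mean of the points indexed by $T\subset I$. Then $\|p_T\|^2\le\frac12+A/|T|$. Consequently, if $\|c\|^2=\frac12$ and $\langle x_j,c\rangle\ge\frac12-\delta$ for all $j\in T$, then

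$$\|p_T-c\|^2\le A/|T|+2\delta.\tag{13}$$

*Step 1: clusters.* Let $s=\lfloor\sqrt{\log n}\rfloor$ and fix $i\in I$. For a random $s$-subset $T$ of $I$, let $T'$ be the set of neighbors of $i$ that are adjacent to all of $T$. The expectation of $|T'|$ is at least $(n-1)((n-s)/(Cn))^s\ge\sqrt n$. Choose $T$ with $|T'|\ge\sqrt n$, and let $c^i=p_T/(\sqrt2\|p_T\|)$. Then $\langle x_j,c^i\rangle\ge\frac12-o(1)$ for all $j\in T'$.

Let $Q_i$ be the set of indices with at least $s$ neighbors in $T'$. It contains $i$. Applying (13) to those neighbors gives $\langle x_l,c^i\rangle\ge\frac12-o(1)$ for all $l\in Q_i$. Counting the edges at $T'$ gives $(n-1)|T'|\le|Q_i||T'|+sN$, so $|Q_i|\ge n/2$.

Take a maximal family of sets $Q_i$ whose pairwise intersections have fewer than $s$ elements. For large $n$ it has at most $2C$ members. Every $Q_i$ shares at least $s$ elements with some member, and by (13) the two centers are then at distance $o(1)$.

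Pass to a subsequence on which the size of the family is constant and the distances between its centers converge. Merge the centers whose distance tends to zero. We obtain constants $q$ and $\Delta>0$, a partition $I=I_1\cup\dots\cup I_q$, and centers $c_a$ with

$$\|c_a\|^2=\tfrac12,\qquad\|c_a-c_b\|\ge\Delta\ \ (a\ne b),\qquad\langle x_i,c_a\rangle\ge\tfrac12-o(1)\ \ (i\in I_a).\tag{14}$$

For fixed $\gamma>0$, two facts follow.

(i) If $\|z\|\le1$, only $O(1)$ indices $i\in I_a$ have $|\langle x_i-c_a,z\rangle|>\gamma$, uniformly in $z$. To see this, apply (13) separately to the indices of each sign.

(ii) If $\langle x_j,c_a\rangle\le\frac12-\gamma$, then $j$ has $O(1)$ neighbors in $I_a$. This is (i) with $z=x_j$ and $\gamma/2$ in place of $\gamma$.

For $a\ne b$, fact (i) shows that all but $O(1)$ indices $j\in I_b$ have $\langle x_j,c_a\rangle\le\frac12-\Delta^2/4$. By (ii), *only $O(n)$ edges join different clusters.*

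*Step 2: the total overlap is bounded.* For a skew-symmetric matrix $\Omega$, take $v_i=\Omega x_i$ on $I_a$ and $v_i=0$ elsewhere. By (3), the left side of (4) equals $\sum w_{ij}\langle\Omega x_i,\Omega x_j\rangle$, summed over $i\in I_a$, $j\notin I_a$. Only the edges leaving $I_a$ contribute to the right side. Adding over $\Omega=e_le_{l'}^T-e_{l'}e_l^T$, $l<l'$, gives

$$(n-1)\sum w_{ij}G_{ij}\le\sum(L+w_{ij}),$$

where both sums run over the $O(n)$ edges leaving $I_a$. So these edges have total weight $O(1)$.

Now take the inner product of (3) with $c_a$, and add over $i\in I_a$. An edge inside $I_a$ contributes $w_{ij}(1-G_{ij})\langle x_i+x_j,c_a\rangle\ge w_{ij}r_{ij}^2/4$ to a sum that is zero. The edges leaving $I_a$ contribute $O(1)$. Since the $r_{ij}$ are bounded away from zero, $\sum_{i,j}w_{ij}=O(1)$. By (12),

$$\sum_{i\ne j}(G_{ij}-\tfrac12)_+=O(1).\tag{15}$$

*Step 3: a set to which Lemma 3.1 applies.* Fix a small absolute constant $\varepsilon>0$. We write $O_*(\varepsilon)$ for quantities bounded, for large $n$, by an absolute constant times $\varepsilon$.

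Let $\Pi$ be the orthogonal projection onto the span of the centers. Call $i\in I_a$ *typical* if

$$\|\Pi x_i-c_a\|\le\varepsilon\quad\text{and}\quad\sum_{j\ne i}(G_{ij}-\tfrac12)_+\le\varepsilon.$$

By (i) and (15), only $O(1)$ indices are atypical. Let $I_1$ be the largest cluster. Put $c=c_1$, and for $l\in I$ put $g_l=\langle x_l,c\rangle$ and $y_l=x_l-\Pi x_l$.

Let $S$ consist of the typical indices in $I_1$ that have no atypical neighbor $l$ with $g_l<0.45$. By (ii), $|I_1\setminus S|=O(1)$. Hence $|S|\to\infty$, and at most $K_0n$ edges leave $S$, for some constant $K_0$.

Let $i\in S$, and let $l\in I_b$ be a typical neighbor of $i$. Then $\|y_i\|^2$ and $\|y_l\|^2$ equal $\frac12+O_*(\varepsilon)$, and

$$\|\Pi(x_l-x_i)\|^2=\|c_b-c\|^2+O_*(\varepsilon)=1-2g_l+O_*(\varepsilon).$$

Since $r_{il}\le1+n^{-2}$, the number $d=\|y_l-y_i\|$ satisfies

$$d^2\le2g_l+O_*(\varepsilon).\tag{16}$$

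So every neighbor $l$ of $i$, typical or not, has $g_l\ge-O_*(\varepsilon)$. On $S$ we have $g_l=\frac12+O_*(\varepsilon)$. The inner product of (3) with $c$ now gives

$$\sum_{j\in S}w_{ij}\le(1+O_*(\varepsilon))\lambda_i.$$

Next, let $j\in S$ be a neighbor of $i$. Then $G_{ij}=\frac12+O_*(\varepsilon)$, so $\langle y_i,y_j\rangle=O_*(\varepsilon)$. The vector $z=2c+\frac12y_i+y_j$ satisfies

$$\langle z,x_i\rangle=\tfrac54+O_*(\varepsilon),\qquad\langle z,x_j\rangle=\tfrac32+O_*(\varepsilon).$$

Moreover, $\langle z,x_l\rangle>0$ for every neighbor $l$ of $i$. If $l$ is atypical, then $\langle z,x_l\rangle\ge0.9-\sqrt{5/8}-O_*(\varepsilon)$. If $l$ is typical, (16) gives

$$\langle z,x_l\rangle\ge d^2+\frac{1-d^2}4-\frac d{\sqrt2}-O_*(\varepsilon)\ge\frac1{12}-O_*(\varepsilon).$$

The inner product of (3) with $z$ therefore gives $w_{ij}\le(\frac56+O_*(\varepsilon))\lambda_i$.

For $i\in S$, let $u_i=x_i-2g_ic$ be the projection of $x_i$ onto $c^\perp$. Then $\langle u_i,u_j\rangle=G_{ij}-2g_ig_j$. Thus $\|u_i\|^2=\frac12+O_*(\varepsilon)$, and $\|u_i-u_j\|^2=1+O_*(\varepsilon)$ on edges.

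By (14), $\langle u_i,u_j\rangle\le G_{ij}-\frac12+o(1)$ for all $i,j\in S$. So, for a nonnegative vector $f$ with support of bounded size, typicality gives

$$\Big\|\sum_if_iu_i\Big\|^2\le(\tfrac12+\varepsilon+o(1))\|f\|^2.$$

Splitting a general $f$ into positive and negative parts at most doubles this constant.

We now fix $\varepsilon$ small in terms of $\eta$. For any fixed $P$ and all large $n$, conditions (a), (b) and (c) of Lemma 3.1 hold, with $m=n-1$.

*Step 4: a descent direction.* Fix an integer $K>3K_0$. Let $a_1,\dots,a_m\in c^\perp$ be orthonormal eigenvectors for the eigenvalues $\mu_1,\dots,\mu_m$ of the matrix $M$ of Lemma 3.1. The matrices

$$\Omega=\sum_{l\le K<l'\le m/2}\omega_{ll'}(a_la_{l'}^T-a_{l'}a_l^T)$$

form a space of dimension greater than $K_0n$ when $n$ is large. So some nonzero $\Omega$ in this space satisfies $\langle\Omega x_i,x_j\rangle=0$ on all edges with $i\in S$, $j\notin S$.

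Take $v_i=\Omega x_i=\Omega u_i$ on $S$ and $v_i=0$ elsewhere. The right side of (4) vanishes. By Lemma 3.1, the left side is

$$\operatorname{tr}(\Omega M\Omega^T)=\sum\omega_{ll'}^2(\mu_l+\mu_{l'})>0.$$

This contradiction completes the proof. □

**Theorem 3.3.** *For all $L,C\ge1$ there is $n_0$ such that, if $n\ge n_0$, $N\le Cn$ and $h$ is $L$-regular, then $E_h$ has no trap. In particular, $\nu(n,k)/n\to\infty$ for each fixed $k>0$.*

**Proof.** If $E_h$ had a trap, then $E_{h^\rho}$ would have a local minimizer with an edge for some $\rho\le n^{-2}$. But $h^\rho$ satisfies (11), which contradicts Proposition 3.2. □

A configuration with minimal distance 1 is *jammed* if every nearby configuration with minimal distance at least 1 lies in its $O(n)$-orbit [4, 9].

**Corollary 3.4.** *For every $C$ and all sufficiently large $n$, every jammed configuration in $\mathbb R^n$ with minimal distance exactly 1 has more than $Cn$ points.*

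**Proof.** Let $X$ be jammed, with at most $Cn$ points. Let $U$ be a small compact neighborhood of its orbit, and let $h(t)=t_+^2$. On $U$, the function $E_h$ vanishes only on the orbit.

For small $\rho$, the function $\tilde h(t)=h^\rho(t+\rho)$ satisfies (11) with $L=2$, and $E_{\tilde h}$ attains its minimum over $U$ in the interior. Every configuration in $U$ has a pair at distance at most 1. That pair is an edge, since $\tilde h'>0$ on $[0,1]$. For large $n$ this contradicts Proposition 3.2. □

## 4 An example that traps every smoothing

Let $n\ge7$, $\mathcal A=\{1,2,3,4\}$ and $\mathcal B=\{5,\dots,n\}$. For $l\in\mathcal A$ and $j\in\mathcal B$, let $(l,j)$ denote the set $(\mathcal A\setminus\{l\})\cup\{j\}$. We call these sets *supports*. For a support $\sigma$ and $\omega\in\{\pm1\}^n$, put

$$x^\sigma(\omega)=\frac12\sum_{p\in\sigma}\omega_pe_p.$$

These vectors form a set $Z_n$ of $64(n-4)$ unit vectors that spans $\mathbb R^n$. Each of them has inner product $3/4$ with $2(n-2)$ others, and at most $1/2$ with the rest. So $E_H(Z_n)=64(n-2)(n-4)$.

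The supports $(l,i)$ and $(l',j)$ are *adjacent* if $l\ne l'$ and $i\ne j$. Two kinds of pairs at distance 1 will be called *struts*:

1. two points with the same support that differ in exactly one sign;
2. the points $x^\sigma(\omega)$ and $x^{\sigma'}(\omega)$, where $\sigma$ and $\sigma'$ are adjacent.

**Lemma 4.1.** *Suppose that vectors $v(x)\perp x$, $x\in Z_n$, satisfy*

$$\langle v(x),x'\rangle+\langle x,v(x')\rangle\le0\quad\text{for every strut }xx'.\tag{17}$$

*Then $v(x)=\Omega x$ for some skew-symmetric matrix $\Omega$.*

**Proof.** Give weight 2 to the sign changes in $\mathcal A$, weight 1 to those in $\mathcal B$, and weight $1/(4(n-5))$ to the struts of the second kind. Write $x=(z,u)\in\mathbb R^4\times\mathbb R^{n-4}$. It has $12(n-5)$ neighbors of the second kind, with mean $(2z/3,0)$. So the weighted sum of all its neighbors is

$$2(z,3u)+(z,-u)+3(2z/3,0)=5x.$$

Hence the weighted sum of the left sides of (17) is zero, and equality holds for every strut. We show that the solutions of these equations form a space of dimension at most $\binom n2$. This suffices, because the infinitesimal rotations already form such a space.

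Write $v^\sigma(\omega)=v(x^\sigma(\omega))$. This vector depends only on the signs indexed by $\sigma$. For $p\in\sigma$, the struts of the first kind show that the coordinate $v^\sigma_p$ does not depend on $\omega_p$. Therefore, for every $p\in\{1,\dots,n\}$,

$$\omega_pv_p^\sigma(\omega)=\sum_{F\subset\{1,\dots,n\}}c_F(\sigma,p)\prod_{i\in F}\omega_i,$$

where $c_F(\sigma,p)=0$ unless $p\in F$ and $F\setminus\{p\}\subset\sigma$.

Fix $F$ and drop it from the notation. Tangency and the struts of the second kind give

$$\sum_{p\in\sigma}c(\sigma,p)=0,\qquad\sum_{p\in\sigma'}c(\sigma,p)+\sum_{p\in\sigma}c(\sigma',p)=0\quad(\sigma,\sigma'\text{ adjacent}).$$

Say that $\sigma$ *misses* the elements of $F\setminus\sigma$, and that it is *full* if it misses none. If $\sigma$ misses only $p$, its only possible nonzero coefficient is $b_\sigma=c(\sigma,p)$. If it misses two or more elements, all its coefficients vanish, and we put $b_\sigma=0$. For adjacent supports we obtain three rules.

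(R1) If $\sigma$ is full and $\sigma'$ misses only $p$, then $c(\sigma,p)=b_{\sigma'}$.

(R2) If $\sigma$ is full and $\sigma'$ misses exactly $p$ and $p'$, then $c(\sigma,p)=-c(\sigma,p')$.

(R3) If $\sigma$ misses only $p$, and $\sigma'$ contains $p$ but is not full, then $b_\sigma=-b_{\sigma'}$.

We claim that these leave at most one free parameter if $|F|=2$, and none otherwise. This is clear if $F=\emptyset$ or $|F\cap\mathcal B|\ge3$. For the other cases, let $F'=F\cap\mathcal A$.

*Case $F\cap\mathcal B=\{i,j\}$.* Only $b_{(l,i)}$ and $b_{(l,j)}$ with $l\notin F'$ can be nonzero. For such $l$ and any $l'\ne l$, (R3) gives $b_{(l,i)}=-b_{(l',j)}$ and $b_{(l,j)}=-b_{(l',i)}$. If $F'\ne\emptyset$, taking $l'\in F'$ shows that everything vanishes. If $F'=\emptyset$, at most one parameter remains.

*Case $F\cap\mathcal B=\{j\}$.* The full supports are $(l,j)$ with $l\notin F'$. Let $i$ range over $\mathcal B\setminus\{j\}$. If $F'=\emptyset$, tangency makes the coefficients of the full supports vanish, and (R1) does the same for the others.

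Suppose that $l\in F'$. By (R3), $b_{(l',i)}=-b_{(l,j)}$ for all $l'\ne l$. For a full $\sigma$, (R2) gives $c(\sigma,l)=-c(\sigma,j)$, and so tangency gives $(1-|F'|)c(\sigma,j)=0$. If $|F'|\ge2$, we can take $l'\in F'$, and everything vanishes. If $F'=\{l\}$, these relations and (R1) determine everything from $b_{(l,j)}$.

*Case $\emptyset\ne F\subset\mathcal A$.* The support $(l,i)$ misses only $l$ if $l\in F$, and is full otherwise. For $i\ne j$, rules (R1) and (R3) give

$$c((l,i),p)=b_{(p,j)}\quad(l\notin F,\ p\in F),\qquad b_{(l,i)}=-b_{(l',j)}\quad(l\ne l'\text{ in }F).$$

If $|F|=1$, tangency makes everything vanish. If $|F|=2$, at most one parameter remains, since $|\mathcal B|\ge3$. If $|F|\ge3$, each $(l,i)$ with $l\in F$ lies in a triangle of adjacent supports of the same type, so everything vanishes.

Adding over $F$ gives the bound $\binom n2$. □

**Theorem 4.2.** *Let $n\ge10$ and $64(n-4)\le N\le\mathcal K_n$. There are a compact set $U$ of configurations and an integer $E^*\ge64(n-2)(n-4)$ such that, for every smoothing family $(h_k)$, the set $U$ is a trap of $E_{h_k}$ for all large $k$, and $\min_UE_{h_k}\to E^*$. In particular, $\nu(n,k)\le64(n-4)$ for all large $k$.*

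**Proof.** The range of $N$ is nonempty. By [4, Table 1], $\mathcal K_n\ge500,582,840,1154$ for $n=10,11,12,13$, and $\mathcal K_n\ge1606$ for $n\ge14$. This covers $n\le28$. For $n\ge29$ we use $\mathcal K_n\ge2n(n-1)$, given by $D_n$.

Let $X^*$ be $Z_n$ with one point repeated so that there are $N$ points, and let $E^*=E_H(X^*)$. Each copy inherits the struts of the original. Lemma 4.1 remains valid, because the other points determine $\Omega$.

We first use the standard argument of [12] to show that, near the orbit of $X^*$, every configuration outside the orbit has a strut shorter than 1. Otherwise there are configurations $X^\ell\to X^*$ outside the orbit with no such strut. After applying orthogonal maps, we may assume that $X^*$ is the point of the orbit nearest to $X^\ell$. A cluster point of $(X^\ell-X^*)/\|X^\ell-X^*\|$ is a nonzero tangent field that satisfies (17) and is orthogonal to the infinitesimal rotations. This contradicts Lemma 4.1.

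Let $U$ be a small closed neighborhood of the orbit. On $U$, the $E^*$ pairs that overlap in $X^*$ have $1-r_{ij}\ge1/4$. By compactness, there is $\gamma>0$ such that every boundary point of $U$ also has a strut with $1-r_{ij}\ge\gamma$. All pairs have $1-r_{ij}\ge-1$.

The functions $h_k$ are nondecreasing, $h_k(1/4)$ and $h_k(\gamma)$ tend to 1, and $h_k(-1)\to0$. Hence, as $k\to\infty$,

$$E_{h_k}\ge E^*-o(1)\ \text{ on }U,\qquad E_{h_k}\ge E^*+1-o(1)\ \text{ on }\partial U.$$

On the other hand, $E_{h_k}(X^*)\to E^*$, while $E_{h_k}\to0$ at a configuration without overlaps. So $U$ is a trap for large $k$, and its minimum tends to $E^*$. □

For example, at least 500 spheres can touch a central one in $\mathbb R^{10}$. Yet with only 384 spheres, every sufficiently sharp smoothing has a local minimizer at which at least 3072 pairs overlap.

## 5 Final remarks

Increasing $k$ is what makes the global minimizers of a smoothed problem approach those of the discontinuous one [10]. Theorems 3.3 and 4.2 show that this has a price. With $64(n-4)$ points and $n$ large, the problem with $k=10$ has no trap. For large $k$, it has one in which about $1/32$ of all pairs overlap, and no other smoothing family avoids it.

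Several questions remain open. We do not expect the constants 2 and 64 to be optimal. The proof of Theorem 3.3 gives no explicit $n_0$, and we have not determined the growth of $\nu(n,k)$ for fixed $k$. Nor do we know how large $k$ must be, as a function of $n$, for traps of linear size to appear.

Finally, the results concern the existence of traps and not the probability of reaching one from a random initial point. The proofs of Theorems 2.2 and 3.3 also apply directly to every local minimizer of $E_{H_k}$ with no pair at distance exactly 1, since $E_{H_k}$ is then twice differentiable there. They do not exclude non-strict local minimizers that have such a pair and lie in no trap.
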